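# GUARANTEED FAULT DETECTION FOR INTERVAL LPV SYSTEMS: A LINEAR PROGRAM FOR SIGN-DEFINITE STATES, UNDECIDABILITY WITH ONE SIGN-CHANGING STATE

Claude

*Autonomous unpublished manuscript*

**Abstract** − We consider continuous-time LPV systems whose scheduling is not measured, whose matrix entries vary independently in known intervals, and whose constant faults enter through a constant matrix. We ask which faults can be detected with certainty, by any method. If every uncertain entry multiplies a signal of fixed sign, a time-varying scheduling hides no more than a constant one. Detectability is then decided by a linear program, a set observer built on input and output averages approaches the optimal worst-case accuracy at the rate $1/t$, and a detector with one state is sufficient. If a single uncertain entry multiplies a state that changes sign, detectability from noise-free measurements is undecidable. This holds for one fixed stable cooperative plant in which only the output matrix varies. With measurement noise, approximating the smallest detectable fault of stable cooperative plants of order $n$ is PSPACE-hard, even within a factor $2^n$.

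## 1. Introduction

A common way to monitor an uncertain nonlinear plant is to enclose its trajectories in those of a Linear Parameter-Varying (LPV) model

$$\dot x=A(\rho(t))x+B(\rho(t))u+G\theta,\qquad y_v=Cx+v. \tag{1}$$

The vector $\theta$ describes the faults. The scheduling $\rho$ is not measured, and only entrywise bounds on $A$ and $B$ are available. Interval observers [2], [3] turn these bounds into tests that give no false alarms.

Efimov, Raïssi and Zolghadri [1] added an adaptation loop that bounds $\theta$ itself. Their aim was to avoid the exponential cost of set inversion [4]. Their state enclosure is proved under a sign condition: $x$ and $u$ must be both nonnegative or both nonpositive.

Sensitivity estimates for such schemes describe a particular observer. They do not say which faults *some* method could detect, or whether an observer of low order can detect all of them. Nor do they say whether the sign condition belongs to the proof or to the problem.

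For discrete-time switched affine models, Harirchi and Ozay [5] test detectability over a given horizon by mixed-integer programming, and they point out that the existence of a suitable horizon is a much harder question. For static interval equations, it is classical that the solution set is convex in each orthant [6] and that feasibility with unrestricted signs is NP-hard [7].

In this paper the questions above are answered for interval models with a constant matrix $G$. The sign condition turns out to separate two very different situations.

- If no uncertain entry multiplies a sign-changing signal, the exact limit of guaranteed diagnosis is given by a linear program. It is attained asymptotically by observers of low order (Theorems 1 and 2).
- If one uncertain entry does so, noise-free detectability is undecidable, and the detection time has no computable bound (Theorem 3). With noise, approximating the smallest detectable fault is PSPACE-hard (Theorem 4).

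The negative results hold for feedforward networks of stable first-order lags with nonnegative couplings. Cooperativity, on which interval observers rely, therefore does not remove the obstruction.

The first group of results rests on the averaging argument that produces equilibria in convex viability problems [8], and on Page's cumulative sum [9]. The main contribution is the second group. Turing machines have been simulated before by hybrid, piecewise affine and saturated systems [10], [11], and by discrete-time linear systems with nonconvex control sets [12]. We borrow from [10], [11] the encoding of a tape by real numbers, the alternation of two registers, and the use of Hooper's theorem. The new difficulty is that (1) has no switches or guards and offers just one nonconvex inequality. That inequality has to supply the clock, the memory and the branching of the computation.

Section 2 gives the definitions, and Section 3 collects auxiliary facts. Section 4 treats sign-definite signals. Section 5 treats one sign-changing state.

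## 2. Problem statement

Consider the system

$$\dot x=A(t)x+B(t)u+G\theta+d(t),\qquad y=Cx,\qquad y_v=y+v, \tag{2}$$

where $x\in R^n$, $u\in R^m$, $y\in R^p$, and $\theta\in R^q$ is constant. The functions $A,B,d,v$ are unknown and measurable, and

$$A_m\le A(t)\le A_M,\quad B_m\le B(t)\le B_M,\quad d_m\le d(t)\le d_M,\quad \|v(t)\|\le\bar v .$$

Inequalities and $|\cdot|$ are entrywise, and $\|\cdot\|$ is the maximum norm. An entry is *uncertain* if its two bounds differ. A square matrix is *cooperative* if its off-diagonal entries are nonnegative. Compact boxes $X=[x_m,x_M]$, $U$ and $\Theta\ni\theta$ are given. In algorithmic statements all data are rational.

A *motion* is a solution of (2) with $x(t)\in X$ and $u(t)\in U$. Its initial state is unknown. Its *record* is the pair $(u,y_v)$.

Two values $\theta,\theta'$ are *indistinguishable* if they have motions on $[0,\infty)$ with the same record. The two motions may use different $A,B,d,v$. Let $I(\theta)$ be the set of values indistinguishable from $\theta$.

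A fault $\theta$ is *hidden* if $\theta\in I(0)$, and *detectable* otherwise. For $\Theta=[0,1]$, the *smallest detectable fault* is the threshold $\theta^*=\sup I(0)$. These notions depend on the plant only.

**Assumption 1.** *If column $j$ of $A$ has an uncertain entry, then $x_j$ does not change sign on $X$. The same holds for $B$, $u$ and $U$.* □

**Remark 1.** Assumption 1 is weaker than the sign condition of [1]. It holds for the three-tank system studied there, and it fails for the vibration crusher. On the other hand, (2) omits the output-dependent terms $\phi(y)$ and $G(y)$ allowed in [1]. This strengthens the negative results and restricts the positive ones. □

## 3. Preliminaries

*A. Interval linear maps*

Let $A_c,B_c$ be the midpoints and $A_\Delta,B_\Delta$ the radii of the interval matrices. For fixed $(x,u)$, the possible values of $Ax+Bu+d$ fill the box $[f_m,f_M]$ [6], where

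$$\begin{aligned}f_m(x,u)&=A_cx+B_cu-A_\Delta|x|-B_\Delta|u|+d_m,\\ f_M(x,u)&=A_cx+B_cu+A_\Delta|x|+B_\Delta|u|+d_M.\end{aligned} \tag{3}$$

Under Assumption 1 both functions are affine on $X\times U$.

We use Hoffman's bound [13]. For each matrix $D$ there is a constant $H$ such that, whenever the set $\{z:Dz\le b\}$ is nonempty, the distance from any $z$ to it is at most $H\|\max(Dz-b,0)\|$.

*B. Relations and their runs*

A *relation* with $k$ registers and $K$ bits is a finite list of rational affine inequalities $\varphi_i(z,z',\beta)\le0$. Each is scaled so that the absolute values of its coefficients, including the constant term, sum to at most one. Thus $|\varphi_i|\le1$ on the unit cube.

A *$\delta$-run* of length $N\le\infty$ is a sequence $z_j\in[0,1]^k$, $\beta_j\in\{0,1\}^K$ with $\varphi_i(z_j,z_{j+1},\beta_j)\le\delta$ for all $i$ and $0\le j<N$. A *run* is a $0$-run. By compactness, if infinite $\delta$-runs exist for all $\delta>0$, then an infinite run exists.

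A finite union of polytopes in $(z,z')$ can be written as a relation. Give each polytope a bit, require the bits to sum to one, and replace each scaled inequality $\varphi\le0$ of polytope $l$ by $\varphi\le1-\beta_l$.

Two published results are needed.

- A Turing machine is *immortal* if it runs forever from some state and some two-sided infinite tape. Immortality is undecidable [14].
- Given a Boolean formula $\Phi(\beta,\beta')$ in conjunctive normal form, it is PSPACE-complete to decide whether some infinite sequence satisfies $\Phi(\beta_j,\beta_{j+1})$ for all $j$ [15], [16].

Throughout, $O(\cdot)$ hides only absolute constants.

**Lemma 1.** *To each Turing machine one can effectively assign a relation whose numbers of registers, bits and inequalities do not depend on the machine. A computation of $N\le\infty$ steps gives a run of length at least $N$. An infinite run exists only if the machine is immortal.*

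**Proof.** Let $R$ be a power of two that is at least twice the number of symbols, and give symbol $i\ge0$ the code $2i/R$. Store a half-tape with codes $l_1,l_2,\dots$ as $\sum_jl_jR^{1-j}$. Let $z_1$ hold the tape to the left of the head, $z_2$ the rest of the tape, and $z_3$ a dyadic code of the state.

For each instruction and each possible left neighbour $l$, form a *row* $(\mu,l,r,\mu',r',e)$. Here $\mu,\mu'$ are the old and new states, $r,r'$ are the symbols read and written, and $e\in\{0,\frac12\}$ is the direction. A step according to this row is described by

$$\begin{gathered}z_3=\mu,\quad z_3'=\mu',\quad z_1-l\in[0,1/R],\quad z_2-r\in[0,1/R],\\
(z_1',z_2')=\begin{cases}\big(r'+z_1/R,\ R(z_2-r)\big),&e=0\ \text{(right)},\\ \big(R(z_1-l),\ l+(r'+z_2-r)/R\big),&e=\frac12\ \text{(left)}.\end{cases}\end{gathered} \tag{4}$$

Conversely, any $z\in[0,1]$ can be read as a half-tape. If $z$ lies in one of the disjoint intervals $[l,l+1/R]$, output $l$ and continue with $R(z-l)$. Otherwise pad with the symbol $0$. This reading turns every instance of (4) into a step of the machine.

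To bound the size of the relation, we store the table of rows in a constant. Write all entries with the same number of binary digits. List the rows consecutively on six tracks of length $L$, least significant digit first. A seventh track marks the last digit of each row. If $\sigma^t\in\{0,1\}^7$ is column $t$, put $\zeta^0=\sum_{t=1}^L2\sigma^t4^{-t}$.

Add registers $\zeta\in[0,1]^7$, $\omega\in[0,1]^6$ and $\tau\in[0,1]$. Each step selects $\sigma\in\{0,1\}^7$ with $4\zeta-2\sigma\in[0,1]^7$; there is at most one such $\sigma$. With $\tilde\omega=(\omega+(\sigma_1,\dots,\sigma_6))/2$, the step is of one of two kinds.

- *Pass:* $z'=z$, $\zeta'=4\zeta-2\sigma$, $\tau'=\tau+1/L$, and $\omega'=\tilde\omega$ if $\sigma_7=0$, $\omega'=0$ if $\sigma_7=1$.
- *Execute,* allowed only if $\sigma_7=1$: (4) holds with the row $\tilde\omega$, and $(\zeta',\omega',\tau')=(\zeta^0,0,0)$.

This is a union of a fixed number of polytopes, each with a fixed number of inequalities. Starting from $(\zeta^0,0,0)$, exactly the rows of the table can be executed. Since $\tau\le1$, an infinite run executes infinitely often, and every execution after the first uses a row of the table. ∎

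**Lemma 2.** *From a relation $Q$ with $K\ge1$ bits one can construct in polynomial time a relation $P$ with one bit and at least $K$ registers. Its numbers of registers and inequalities depend only on $K$ and on those of $Q$. Moreover:*

(a) *a run of $Q$ gives a run of $P$ that is at least as long;*

(b) *an infinite $\delta$-run of $P$ gives an infinite $O(K^2\delta)$-run of $Q$, and a periodic run gives a periodic run.*

**Proof.** The bits of $Q$ are sent in frames $1\,1\,0\,\gamma_1\,0\,\gamma_2\,0\cdots\gamma_K\,0$ of length $F=2K+3$. Add registers $\gamma\in[0,1]^K$ and a phase $\psi\in[0,1]^F$, indexed modulo $F$. Before scaling, the inequalities of $P$ are

$$\begin{gathered}\textstyle\sum_i\psi_i=1,\quad \psi'_{i+1}=\psi_i,\quad \psi_1,\psi_2\le\beta,\quad \psi_i\le1-\beta\ \ (i\ge3\text{ odd}),\\
|\gamma_j'-\beta|\le1-\psi_{2j+2},\quad|\gamma_j'-\gamma_j|\le\psi_{2j+2},\\
\|z'-z\|\le\psi_F,\quad \varphi_i(z,z',\gamma)\le1-\psi_F .\end{gathered}$$

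Taking for $\psi$ a rotating unit vector proves (a).

For (b), we may assume that $F^2\delta$ is small, since every sequence is a $1$-run. The sum constraint holds up to $O(F\delta)$, and the other constraints hold up to $O(\delta)$.

At any step some component of $\psi$ is at least $1/(2F)$. During the next $F+1$ steps it rotates and changes by $O(F\delta)$. It therefore forces $\beta=0$ whenever it occupies an odd position $i\ge3$.

Every cyclically consecutive pair of positions other than $(1,2)$ contains such a position. Hence, while any other component passes through positions $1$ and $2$, the bit is zero at least once. That component must be $O(F\delta)$, so the large component is $1-O(F^2\delta)$.

Thus $\psi$ stays close to a rotating unit vector. In each complete frame, $\gamma$ receives the transmitted bits and $z$ is held until the last step, both with total error $O(F^2\delta)$. The last step gives the inequalities of $Q$ with the same error. For $\delta=0$ this extraction preserves periodicity. ∎

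## 4. The sign-definite case

*A. The set observer equations*

The observer keeps the $m+p$ averages

$$\bar u(t)=t^{-1}\!\int_0^tu\,ds,\qquad \bar y(t)=t^{-1}\!\int_0^ty_v\,ds .$$

Its output $\hat\Theta(t)$ is the set of $\theta\in\Theta$ for which some $\bar x\in X$ satisfies

$$f_m(\bar x,\bar u)+G\theta\le\frac{x_M-x_m}{t},\quad f_M(\bar x,\bar u)+G\theta\ge-\frac{x_M-x_m}{t},\quad\|C\bar x-\bar y\|\le\bar v. \tag{5}$$

Under Assumption 1, interval bounds on $\hat\Theta(t)$ are obtained from $2q$ linear programs.

**Theorem 1.** *Let Assumption 1 hold. Then:*

(i) *$\theta\in\hat\Theta(t)$ for all $t>0$ along every motion with parameter $\theta$;*

(ii) *$\theta,\theta'\in\Theta$ are indistinguishable if and only if there are $x,x'\in X$ and $u\in U$ such that*

$$\begin{gathered}f_m(x,u)\le-G\theta\le f_M(x,u),\qquad f_m(x',u)\le-G\theta'\le f_M(x',u),\\ \|C(x-x')\|\le2\bar v;\end{gathered} \tag{6}$$

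*in that case they have a common record produced by two equilibria with constant scheduling;*

(iii) *there is $H$, depending only on the plant, such that along every motion on $[0,\infty)$ each point of $\hat\Theta(t)$ is within $H/t$ of $I(\theta)$.*

**Proof.** Along a motion, $f_m(x,u)\le\dot x-G\theta\le f_M(x,u)$. Average over $[0,t]$, and let $\bar x$ be the average of $x$. The functions $f_m,f_M$ are affine and $|x(t)-x(0)|\le x_M-x_m$, so (5) holds. This proves (i).

If $\theta,\theta'$ share a record, then both belong to $\hat\Theta(t)$. Hence (6) is solvable up to an error $\|x_M-x_m\|/t$ for every $t$, and by compactness it is solvable.

Conversely, let (6) hold. By (3) there are constant admissible $A,B,d$ that make $x$ an equilibrium for $\theta$, and others that make $x'$ an equilibrium for $\theta'$. Both equilibria can produce the measurement $C(x+x')/2$. This proves (ii).

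For (iii), fix $\theta$. Regard (6), together with the box constraints, as a linear system in $(x,x',u,\theta')$. Its matrix does not depend on $\theta$, and it is solvable because $\theta\in I(\theta)$. Each $\theta'\in\hat\Theta(t)$ extends to a solution with error at most $\|x_M-x_m\|/t$. Hoffman's bound completes the proof. ∎

No observer that always encloses the true parameter can exclude a point of $I(\theta)$ on all records of $\theta$. Thus (5) is asymptotically optimal in the worst case over records. Optimality on each individual record is not claimed. Cooperativity and stability are not required, and the enclosure is valid in the presence of noise.

**Example 1.** Let

$$\dot x_1=-x_1+x_3+\theta,\quad\dot x_2=-2x_2+2x_3,\quad\dot x_3=-x_3+d_3,\quad y=x_1-x_2,$$

with $d_3\in[0,1]$, $X=[0,2]^3$, $\Theta=[0,1]$ and $\bar v=0$. At an equilibrium $y=\theta$, so $I(0)=\{0\}$. However, the motion $x_1=x_2=2\theta t$, $x_3=2\theta t+\theta$ has zero output and is admissible while $(2t+3)\theta\le1$. On the zero record no observer can exclude $\theta=1/(2t+3)$ by time $t$. The rate in (iii) therefore cannot be improved in general. □

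*B. Fault detection*

Let $\Theta_0,\Theta_1\subset\Theta$ be boxes of healthy and faulty values. If some pair from $\Theta_0\times\Theta_1$ is indistinguishable, no detector can both avoid false alarms and detect every fault. Otherwise one reflected integrator is enough.

**Theorem 2.** *Let Assumption 1 hold, and let no pair from $\Theta_0\times\Theta_1$ be indistinguishable. One can compute in polynomial time an affine function $\varrho(u,y_v)$ and numbers $H_0,H_1$ with the following property. The signal*

$$S(t)=\max_{0\le t'\le t}\int_{t'}^t\varrho(u,y_v)\,ds$$

*satisfies $S(t)\le H_0$ while the parameter stays in $\Theta_0$. It satisfies $S(t)>H_0$ once the parameter has stayed in $\Theta_1$ for longer than $H_0+H_1$.*

**Proof.** Write $o=(u,y_v)$. Let $\mathcal P_i$ be the polytope of pairs $(o,f)$ with $u\in U$ for which some $x\in X$ and $\theta\in\Theta_i$ satisfy

$$f_m(x,u)\le f-G\theta\le f_M(x,u),\qquad\|Cx-y_v\|\le\bar v.$$

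By Theorem 1, the linear system $(o_i,f_i)\in\mathcal P_i$, $o_0=o_1$, $f_0=f_1=0$ is infeasible. A Farkas certificate gives vectors $l,k_0,k_1$ with

$$l^T(o_1-o_0)+k_0^Tf_0-k_1^Tf_1\ge1\quad\text{on }\mathcal P_0\times\mathcal P_1 .$$

Put $\varrho(o)=l^To-\max_{\mathcal P_0}(l^To_0-k_0^Tf_0)$. Then $\varrho\le k_0^T\dot x$ in healthy operation, and $\varrho\ge1+k_1^T\dot x$ in faulty operation. Integration gives both claims with $H_i=|k_i|^T(x_M-x_m)$. ∎

## 5. The case of one sign-changing state

Call (2) a *cascade plant* if it has the following properties.

- There is no input or disturbance, and $\Theta=[0,1]$.
- $A(t)$ is lower triangular, with diagonal entries $-1$ and nonnegative entries below the diagonal.
- $X$ contains all solutions that start at the origin.
- Only one coordinate changes sign on $X$, and only one uncertain entry multiplies it.

Such a plant is cooperative and exponentially stable for every scheduling. If that one entry were known, Theorem 1 would apply.

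We first encode a relation by constraints on signals. We then build a cascade plant whose output vanishes only when these constraints hold.

*A. A clock made from one nonconvex inequality*

Fix a relation $P$ with $k$ registers and one bit. Consider Lipschitz signals

$$\xi=(s,c_1,c_2,g_1,g_2,h_1,h_2,\tau,a,b),\qquad a,b\in R^k.$$

Put $w=(1-c_1)/2$ and $w_\pm=(w\pm s)/2$. The constraints are

$$\dot c_1=-2c_2,\qquad\dot c_2=2c_1,\qquad|s|\le w,\qquad\dot\tau\ge1-8w_-; \tag{7}$$

$$|\dot g_1+g_2|\le8w_+,\qquad|\dot g_2-g_1|\le8w_+,\qquad-1-4s\le3g_2\le3; \tag{8}$$

$$|\dot h_1+h_2|\le8w_-,\qquad|\dot h_2-h_1|\le8w_-,\qquad|h_1-g_1|\le8(1+g_1); \tag{9}$$

$$\|\dot a\|\le8w_+,\quad\|\dot b\|\le8w_-,\quad\|a-b\|\le8(1+g_1),\quad0\le b\le1; \tag{10}$$

$$\varphi_i\big(b,a,(1-h_1)/2\big)\le8(1-g_1)\quad\text{for all }i; \tag{11}$$

$$w\le|s|. \tag{12}$$

Constraints (7)−(11) form a finite list of affine inequalities $\ell_i(\xi,\dot\xi)\le0$. The absolute values of the coefficients of each sum to $O(1)$. Only (12) is nonconvex.

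The constraints will force $s=\pm\sin^2t$, with a sign chosen on each interval of length $\pi$. The signal $g_1$ marks the ends of the negative intervals. The signal $h_1$ counts, modulo two, the positive intervals between them, and this parity is the bit. The registers $a$ and $b$ are held in turn.

**Lemma 3.**

(a) *A run of $P$ of length $N\le\infty$ gives a solution of (7)−(12) on $[0,2\pi(N-1)]$ with $\|\xi\|,\|\dot\xi\|\le10$.*

(b) *Let $\|\xi\|,\|\dot\xi\|\le60$ on $[0,\infty)$. Suppose that the integrals of each $\ell_i$ and of $w-|s|$ over every interval of length at most one are at most $\varepsilon$. Then $P$ has an infinite $O(\sqrt\varepsilon)$-run. If $\varepsilon=0$ and $\xi$ is periodic, then $P$ has a periodic run.*

**Proof.** (a) We concatenate cycles. Cycle $j$ has local time $t\in[0,(2+\beta_{j+1})\pi]$ and is divided into *periods* of length $\pi$. Take $c=(\cos2t,\sin2t)$. Take $s=-\sin^2t$ in the first period and $s=\sin^2t$ afterwards. Then $w=|s|$ and $w_\pm=\max(\pm s,0)$.

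Put $g=\chi\,(\cos t,\sin t)$ and $h=\tilde\chi\,(\cos t,\sin t)$. At $t=0$ let

$$\chi=1,\qquad\tilde\chi=(-1)^{\beta_j},\qquad b=z_j,\qquad a=z_{j+1}.$$

These four quantities are constant except for the following linear transitions. Each takes place in the middle half of a period, where $w\ge1/2$.

- In the first period, $\tilde\chi$ moves to $1$ and $b$ moves to $z_{j+1}$.
- In the second period, $a$ moves to $z_{j+2}$.
- If $\beta_{j+1}=1$, then $\chi$ moves to $0$ in the second period and to $-1$ in the third.

Finally, take $\tau(0)=0$ and $\dot\tau=1-(4+2\beta_{j+1})w_-$. Then $\tau$ returns to zero at the end of the cycle, and $|\tau|\le3\pi$. All signals join continuously from one cycle to the next, and all constraints containing derivatives hold.

With $\vartheta=|\sin t|$, the inequality $-1-4s\le3g_2$ follows from $4\vartheta^2-1\le3\vartheta$ in the first period. In the other periods it follows from $3\vartheta\le1+4\vartheta^2$.

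Within $\pi/4$ of $t=\pi$ we have $h=g$ and $a=b$. Elsewhere $1+g_1>1/4$. This gives the remaining parts of (9) and (10).

Within $\pi/4$ of the start of cycle $j$ we have $(b,a)=(z_j,z_{j+1})$ and $|(1-h_1)/2-\beta_j|=(1-g_1)/2$. Away from the cycle boundaries, $1-g_1>1/4$. This gives (11).

(b) Put $\delta=\sqrt\varepsilon$. We may assume that $\delta$ is below a small absolute constant, since otherwise the claim is trivial.

*Step 1: pointwise estimates.* The constraints without derivatives have Lipschitz sides, so the integral bounds imply that they hold pointwise up to $O(\delta)$. In particular,

$$|s|=w+O(\delta),\qquad w_\pm=\max(\pm s,0)+O(\delta).$$

Integrate the other constraints and apply Gronwall's inequality. On an interval of length $O(1)$, the following statements hold up to $O(\delta)$:

- $c$ rotates with angular speed $2$;
- if $w_+=O(\delta)$, then $g$ rotates with angular speed $1$ and $a$ is constant;
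- if $w_-=O(\delta)$, then $h$ rotates with angular speed $1$ and $b$ is constant.

*Step 2: the clock runs.* By (7) and the bound on $\tau$, the estimate $w_-=O(\delta)$ can persist only for a time $O(1)$.

Suppose next that $s\le0$ on an interval of length $2\pi$. By Step 1, the integrals of $g_2$ and $c_1$ over this interval are $O(\delta)$. But (8) gives

$$3g_2\ge-1+4w-O(\delta)=1-2c_1-O(\delta),$$

which is a contradiction.

Hence $s$ has a zero in every interval of some length $O(1)$. At such a zero $c_1=1+O(\delta)$, whereas $c_1\le1+O(\delta)$ at all times. The Euclidean length of $c$ is therefore always $1+O(\delta)$.

By the intermediate value theorem, we can successively choose times $t_\nu$ with

$$c_2(t_\nu)=0,\qquad c_1(t_\nu)=1+O(\delta),\qquad t_{\nu+1}-t_\nu=\pi+O(\delta).$$

On $[t_\nu,t_{\nu+1}]$ we have $|s|=\sin^2(t-t_\nu)+O(\delta)$. By continuity, $s=\pm\sin^2(t-t_\nu)+O(\delta)$ with one sign for the whole period. By the first sentence of this step, only $O(1)$ consecutive periods can be positive.

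*Step 3: the ends of a negative period are marked.* In the middle of a negative period, $s=-1+O(\delta)$. Thus (8) gives $g_2=1+O(\delta)$ there. Since $g$ rotates during this period,

$$g_1=1+O(\delta)\ \text{at its start},\qquad g_1=-1+O(\delta)\ \text{at its end}.$$

In particular, two negative periods cannot be adjacent.

*Step 4: extraction of the run.* At the end of a negative period, (9) and (10) give $h_1=-1+O(\delta)$ and $b=a+O(\delta)$. Each following positive period reverses $h$ and holds $b$. Hence at the start of each subsequent negative period, numbered $j$, the value $(1-h_1)/2$ is within $O(\delta)$ of a bit $\beta_j$.

Let $z_j$ be the value of $b$ at that time, clipped to $[0,1]^k$. The register $a$ is held during the negative period and copied into $b$ at its end. The register $b$ is then held until the next negative period. Therefore $z_{j+1}$ is within $O(\delta)$ of the value of $a$ at the start of negative period $j$. At that instant $1-g_1=O(\delta)$, so (11) yields

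$$\varphi_i(z_j,z_{j+1},\beta_j)\le O(\delta).$$

If $\varepsilon=0$, the times $t_\nu$ are exactly $\pi$ apart, and any period of $\xi$ is a multiple of $\pi$. The extracted run is then periodic. ∎

*B. The plant equations*

Number the components of $\xi$ from $1$ to $D$, with $\xi_1=s$ and $\xi_2=c_1$. Write

$$\ell_i=\alpha_i^T\xi+\nu_i^T\dot\xi+\alpha_{i0},\qquad i\ge1.$$

Choose an absolute integer $M\ge40$ that is at least ten times the sum of the absolute values of the coefficients of any $\ell_i$. Define

$$\begin{aligned}
\dot x_0&=-x_0+\theta,&\qquad \dot x_1&=-x_1+\rho_1x_0-20\theta,\\
\dot x_j&=-x_j+\rho_jx_0\quad(2\le j\le D),&\dot r_j&=-r_j+\xi_j+20x_0\quad(1\le j\le D),\\
\dot e_i&=-e_i+(M+\rho_i')x_0\quad(i\ge1),&\dot e_0&=-e_0+\rho_*x_1+40x_0 .
\end{aligned} \tag{13}$$

Here $\xi_1=x_1$ and $\xi_j=x_j-20x_0$ for $j\ge2$. The unknown coefficients satisfy $\rho_j(t)\in[0,40]$, $\rho_i'(t)\in[0,M]$ and $\rho_*(t)\in[0,2]$. With $\eta_j=r_j-20x_0$, the outputs are

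$$\begin{aligned}y_i&=(\alpha_i-\nu_i)^T\eta+\nu_i^T\xi+(\alpha_{i0}-M)x_0+e_i,\\ y_0&=\tfrac12(x_0-\eta_2)-\eta_1+e_0-40x_0 .\end{aligned} \tag{14}$$

The box $X$ is given by $x_0\in[0,1]$, $x_1\in[-20,20]$, and $[0,2M]$ for all other states.

For a solution starting at the origin, $x_0$ is nondecreasing, and consequently $|\xi_j|\le20x_0$. The forcing terms of $r_j,e_i,e_0$ then lie in $[0,2M]$, so the solution stays in $X$. Thus (13), (14) is a cascade plant, and $\rho_*$ is the only uncertain entry multiplying $x_1$.

The data $A_m,A_M,G,X$ depend only on the numbers of registers and inequalities of $P$. The coefficients of $P$ appear only in $C$.

**Lemma 4.**

(a) *A run of $P$ of length $N\le\infty$ gives, for every $\theta\in[0,1]$, a motion with $y=0$ on $[0,2\pi(N-1)]$.*

(b) *Suppose that a solution of (13), in $X$ or not, has $\theta\ne0$ and $\limsup\|y(t)\|<\varepsilon|\theta|$. Then $P$ has an infinite $O(\sqrt\varepsilon)$-run. If $\theta\neq0$, the scheduling is periodic and $y\to0$, then $P$ has a periodic run.*

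**Proof.** The equations are homogeneous in the state and $\theta$, so take $\theta=1$. Direct differentiation gives

$$\begin{aligned}\dot\xi_j+\xi_j&=\rho_jx_0-20,\\ \dot y_i+y_i&=\ell_i(\xi,\dot\xi)+\rho_i'+O(|x_0-1|),\\ \dot y_0+y_0&=w+(\rho_*-1)s+O(|x_0-1|).\end{aligned} \tag{15}$$

(a) Take $\xi$ from Lemma 3(a), and set

$$x_0=1,\quad\rho_j=\dot\xi_j+\xi_j+20,\quad\rho_i'=-\ell_i,\quad\rho_*=1-\operatorname{sign}s .$$

These coefficients are admissible. Choose $r_j(0)=20$, $e_i(0)=M-\alpha_{i0}-\nu_i^T\xi(0)$ and $e_0(0)=39.5$. Then $y(0)=0$, and the solution stays in $X$. By (15), $y$ remains zero.

(b) After a transient we have $\|y\|\le\varepsilon$, $|x_0-1|\le\varepsilon$ and, by the first line of (15), $\|\xi\|,\|\dot\xi\|\le60$. Integrate the other two lines over an interval of length at most one. Since $\rho_i'\ge0$ and $(\rho_*-1)s\ge-|s|$, the integrals of $\ell_i$ and $w-|s|$ are at most $O(\varepsilon)$. Lemma 3(b) applies.

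For a periodic scheduling, the solution converges to a periodic solution with $x_0=1$. If $y\to0$, this limit has zero output, and Lemma 3(b) applies with $\varepsilon=0$. ∎

For $\theta=0$ the origin is an equilibrium, and every motion converges to it. Lemma 4 therefore has two consequences:

$$P\text{ has an infinite run}\ \Longrightarrow\ I(0)=[0,1]\ \text{for every }\bar v\ge0; \tag{16}$$

$$0<\theta\in I(0),\ \ \varepsilon>2\bar v/\theta\ \Longrightarrow\ P\text{ has an infinite }O(\sqrt\varepsilon)\text{-run}. \tag{17}$$

*C. Noise-free measurements*

**Theorem 3.** *Let $\bar v=0$. There are fixed data $A_m,A_M,G,X$ of a cascade plant and a computable family of rational output matrices $C$ such that:*

(i) *for each $C$ in the family, either every fault $\theta\in(0,1]$ is detectable or none is, and no algorithm decides which alternative holds;*

(ii) *there is no computable function $T(C)$ such that, whenever $\theta=1$ is detectable, it shares no record on $[0,T(C)]$ with $\theta=0$.*

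*Furthermore,*

(iii) *there is a cascade plant in which every fault is hidden, although no nonzero fault is hidden by a constant or periodic scheduling.*

**Proof.** Given a Turing machine, apply Lemmas 1 and 2 and form the plant (13), (14). The numbers of registers and inequalities are fixed, so only $C$ depends on the machine.

If the machine is immortal, all faults are hidden by (16). Conversely, let some $\theta>0$ be hidden. By (17), $P$ has infinite $\delta$-runs for every $\delta>0$, and hence an infinite run. By Lemmas 2 and 1, the machine is immortal. Hooper's theorem now gives (i).

Suppose that a function $T$ as in (ii) exists. Choose $N$ with $2\pi(N-1)\ge T(C)$, and check whether the machine has a computation of $N$ steps. This is a finite check. If it has none, it is not immortal. If it has one, then by Lemma 4(a) the values $0$ and $1$ share the zero record on $[0,T(C)]$. The fault is then not detectable, so the machine is immortal. This would decide immortality, which proves (ii).

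For (iii), take the relation $z,z'\in[1/6,1]$, $z'\in\{2z,z/3\}$. It has an infinite run: double $z$ if $z\le1/2$, and divide it by three otherwise. It has no periodic run, since no positive power of $2$ is a power of $3$. Apply Lemma 2, (16) and the last statement of Lemma 4(b). ∎

**Remark 2.** Consider any algorithm that analyses a plant, designs an observer, and certifies an upper bound on $\theta^*$. By Theorem 3(i), there is a cascade plant with $\theta^*=0$ for which it certifies no bound below $1$. Part (iii) shows that exhaustive tests with periodic schedulings can suggest that all faults are detectable when none is. □

The construction also settles the corresponding question for the state.

**Corollary 1.** *For systems $\dot x=A(t)x$, $y=Cx$, $A_m\le A(t)\le A_M$, with $A_m$ cooperative, it is undecidable whether $y\equiv0$ implies $x\to0$. This holds with fixed $A_m,A_M$.*

**Proof.** In the plant of Theorem 3, append constant states $\theta$ and $\theta^-$. Replace the term $-20\theta$ in (13) by $20\theta^-$, and add the output $\theta+\theta^-$. The extended matrix is cooperative. A zero-output solution with $\theta=0$ converges to zero. By Lemma 4, a zero-output solution with $\theta\ne0$ exists exactly when the machine is immortal. ∎

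*D. Noisy measurements*

A tolerance on the noise level restores decidability, but the problem remains hard.

**Theorem 4.**

(i) *There is an absolute constant $\kappa$ such that it is PSPACE-hard to distinguish cascade plants of order $n$ with $\theta^*=1$ for every $\bar v$ from those with $\theta^*\le\kappa n^6\bar v$ for every $\bar v$. In particular, given the plant and $\bar v>0$, approximating $\theta^*$ within a factor $2^n$ is PSPACE-hard.*

(ii) *Consider plants without input or disturbance, with $A_m$ cooperative and $A_M$ Hurwitz, and with $X$ containing all solutions that start at the origin for $\theta\in\Theta$, where $0\in\Theta$. Given such a plant, $\theta$ and $0<\bar v_1<\bar v_2$, it is PSPACE-complete to distinguish "$\theta$ is hidden at noise level $\bar v_1$" from "$\theta$ is detectable at noise level $\bar v_2$".*

**Proof.** (i) Let $\Phi$ be a formula in two groups of $K$ Boolean variables. Form a relation $Q$ consisting of $z'=\beta$ and, for each clause of $\Phi(z,\beta)$, the inequality stating that its literals sum to at least one.

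A satisfying infinite sequence gives an infinite run. Conversely, in a $\delta$-run every $z_j$ with $j\ge1$ is within $O(\delta)$ of $\beta_{j-1}$. Hence each clause inequality holds for $(\beta_{j-1},\beta_j)$ up to $O(K\delta)$. If $K\delta$ is below a small absolute constant, integrality shows that all clauses are satisfied.

Apply Lemma 2 and form (13), (14). This takes polynomial time, and $n\ge K$. If a satisfying sequence exists, then $\theta^*=1$ by (16).

Otherwise, let $\theta>0$ be hidden. By (17) and Lemma 2, $Q$ has an infinite $O(K^2\sqrt\varepsilon)$-run for every $\varepsilon>2\bar v/\theta$. Therefore $K^3\sqrt{\bar v/\theta}$ is bounded below by an absolute constant, which gives $\theta\le\kappa n^6\bar v$. The choice $\bar v=8^{-n}/(\kappa n^6)$ proves the statement on approximation.

(ii) Hardness follows from (i), with $\theta=1$ and $2\bar v_1=\bar v_2=1/(2\kappa n^6)$.

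For membership, put $\lambda=-A_M^{-1}\mathbf 1>0$. Every admissible $A$ is cooperative and satisfies $A\lambda\le-\mathbf 1$. All flows thus contract in the norm $\max_i|x_i|/\lambda_i$ at the rate $1/\max_i\lambda_i$.

Below, $\Lambda$ and $\Lambda'$ are bounds computed from the data, at most exponential in the input length. Take a time step $\epsilon$ and a grid in $X$ of mesh at most $\epsilon^2$. Form a graph whose vertices are the pairs $(x,x')$ of grid points with $\|C(x-x')\|\le\bar v_1+\bar v_2$. Join $(x,x')$ to $(x_+,x'_+)$ if some admissible matrices $A,A'$ satisfy

$$\|x_+-x-\epsilon(Ax+G\theta)\|\le\Lambda\epsilon^2,\qquad\|x_+'-x'-\epsilon A'x'\|\le\Lambda\epsilon^2 .$$

By (3), this condition is checked in polynomial time.

Suppose that $\theta$ is hidden at level $\bar v_1$. Sample and round the two motions, and average their matrices over each step. For a suitable $\Lambda$ and small $\epsilon$, this gives an infinite path.

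Conversely, an infinite path defines two piecewise constant schedulings. Its linear interpolant satisfies the plant equations with an error proportional to $\epsilon$. By contraction, the exact solutions starting at the origin eventually stay within $\Lambda'\epsilon$ of this interpolant. They lie in $X$, and for small $\epsilon$ their outputs eventually differ by at most $2\bar v_2$. After a shift of time, $\theta$ is hidden at level $\bar v_2$.

A step $\epsilon$ with polynomially many bits is sufficient for both directions. An infinite path exists exactly when the graph has a cycle. A cycle can be guessed in polynomial space, and Savitch's theorem [16] completes the proof. ∎

## 6. Conclusion

The limits of guaranteed fault detection have been determined for interval LPV systems with unmeasured scheduling and a constant fault matrix. When uncertain entries multiply only sign-definite signals, equilibria are the worst case. The exact detection threshold is then given by a linear program, and observers of low order attain it asymptotically.

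One uncertain entry acting on a sign-changing state is enough to make noise-free detectability undecidable and the noisy problem PSPACE-hard, even for stable cooperative cascades. Thus no general design procedure can both drop the sign condition of [1] and certify near-optimal sensitivity, either in the noise-free case or, unless P = PSPACE, in polynomial time with noise.

The fixed dimension in Theorem 3 is large, and the least dimension at which undecidability appears is left open. So is the exact threshold for sign-definite plants with an output-dependent matrix $G(y)$.
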